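# Root Tracking off the Rate-Distortion Curve: The Price of Never Reviving a Cluster, for Metric and Squared-Error Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root tracking and reverse annealing compute a rate-distortion curve from high rates to low, discarding a reproduction letter once its mass vanishes. If the optimal solution later needs that letter, they carry on along a sub-optimal root. We ask how far from optimal this root can be. We consider finite alphabets and exact computation, and assume nothing about the bifurcations of the optimal solution.

For general distortion measures the loss is unbounded. For a metric, the distortion obtained is within a factor $2\ln\ln(1/p_{\min})+O(1)$ of optimal at every rate, where $p_{\min}$ is the smallest source probability. The constant 2 is best possible. If one extra nat of rate is allowed, the worst-case factor is $(2+o(1))\ln\ln N$ for metrics on $N$ source letters, and $\Theta(\log n)$ for squared error in $\mathbb R^n$, however many letters there are.

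## 1 Introduction

Lossy compression trades the length of a description against its fidelity. Let $X\sim p$ be a source on a finite alphabet $\mathcal X$, let $\hat{\mathcal X}$ be a finite reproduction alphabet, and let $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ be a distortion measure. The best tradeoff in this *rate-distortion* (RD) problem is

$$D(R):=\min_{q(y|x)}\{\mathbb E\,d(X,Y):\ I(X;Y)\le R\}.\tag{1.1}$$

A distribution $\boldsymbol r$ on $\hat{\mathcal X}$ and a multiplier $\beta>0$ define the *Gibbs encoder of slope* $\beta$,

$$q(y|x):=\frac{r(y)e^{-\beta d(x,y)}}{Z(x)},\qquad Z(x):=\sum_y r(y)e^{-\beta d(x,y)}.\tag{1.2}$$

The Blahut-Arimoto operator $BA_\beta$ sends $\boldsymbol r$ to the output distribution of this encoder (Blahut, 1972). We call its fixed points *roots*. Optimal output distributions are roots, and so are those of every problem obtained by deleting reproduction letters.

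Agmon (2022, Algorithm 3) computes an optimal root at a large $\beta$ and follows it as $\beta$ decreases, deleting each letter, or *cluster*, whose mass vanishes. Reverse annealing does the same on a grid, by initializing Blahut-Arimoto at the previous solution (Rose et al., 1990; Agmon et al., 2021). Neither method can bring a letter back. The argument for optimality in Agmon (2022) therefore rests on an assumption about the problem's bifurcations. Section 6.4 there observes that both methods leave the optimal curve in an example of Berger (1971).

This raises the question of what the methods compute once they have left it. An arbitrary root can be arbitrarily bad, since every point mass is a root. A tracked root, however, has a history: each missing letter was useless at the moment of its deletion. We show that this history gives strong guarantees when the distortion is geometric. Write $\tilde D(R)$ for the curve traced when the computation is exact.

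- **Metrics.** We have $\tilde D(R)\le[1+2\ln(34+\ln\frac1{p_{\min}})]\,D(R)$ at every rate (Theorem 2). The factor is below 10 whenever $p_{\min}\ge10^{-24}$. Nevertheless, no constant factor holds, and the leading coefficient 2 is exact (Theorem 3).
- **Squared error in $\mathbb R^n$.** We have $\tilde D(R+\delta)\le24[1+\ln(n/\delta)]\,D(R)$ for $0<\delta\le n$, for all finite alphabets (Theorem 4). The logarithmic dependence on $n$ is necessary (Theorem 5).

We know of no earlier approximation guarantee for either method that allows letters to re-enter the optimal support. The closest work concerns the *reverse greedy* algorithm for $k$-median, which repeatedly closes the facility that is cheapest to lose. Chrobak, Kenyon and Young (2006) showed that its ratio on $N$-point metrics is $O(\log N)$ and $\Omega(\log N/\log\log N)$. Cheng, Mo and Ding (2026) use greedy deletion down to $(1+\varepsilon)k$ capacitated centers in general metrics, with a loss of order $\ln(1/\varepsilon)$ for distances and $\ln^2(1/\varepsilon)$ for their squares.

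We borrow two ideas from Chrobak et al. Theorem 2(b) is a continuous analogue of their harmonic sum, and our metric example adapts their tree with a hub. Three further ingredients are needed. First, a rate can approach its target continuously, so the harmonic sum becomes a divergent integral. A comparison at equal rates requires a second-order estimate. Second, we use the orthogonality of conditional expectations to obtain a single logarithm for squared error. Third, deletions are dictated by the bifurcations of a nonlinear equation, which a lower bound must control along the whole path.

The paper has three parts. Part I defines the traced curve and states the results. Part II presents the lemmas behind them. Part III contains the remaining proofs.

**Notations.** Information is measured in nats. We assume $p>0$, and write $N:=|\mathcal X|$, $p_{\min}:=\min_xp(x)$ and $H:=H(X)$. Thus $H\le\ln N\le\ln(1/p_{\min})$. The simplex on a set $A$ is $\Delta[A]$, the Euclidean norm is $|\cdot|$, and $q_x:=q(\cdot|x)$. The symbol $\delta$ always denotes a slack in rate.

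# Part I. How far a tracked root can stray

Section 2 gives one definition that covers both root tracking and reverse annealing. Section 3 states the guarantees, each followed by its lower bound.

## 2 Prunings and the curves they trace

For a non-empty $A\subseteq\hat{\mathcal X}$, let $L_A(\beta)$ be the minimum of $I(X;Y)+\beta\,\mathbb E\,d(X,Y)$ over encoders with outputs in $A$. Put $L:=L_{\hat{\mathcal X}}$, so that $D(R)=\sup_{\beta>0}(L(\beta)-R)/\beta$.

We use the following standard facts (Berger, 1971, Section 2.5; Blahut, 1972). The minimizers are exactly the Gibbs encoders of those $\boldsymbol r\in\Delta[A]$ which maximize $\mathbb E\ln Z(X)$. We call such an $\boldsymbol r$ *$A$-optimal*. It is a root, and is characterized by

$$c(y):=\sum_x\frac{p(x)e^{-\beta d(x,y)}}{Z(x)}\le1\quad\text{for all }y\in A,\tag{2.1}$$

with equality on its support. Moreover, iterating $BA_\beta$ from a distribution with support $A$ converges to an $A$-optimal root (Csiszár, 1974).

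**Definition.** A *pruning* consists of multipliers $\beta_0>\dots>\beta_J=0$ and non-empty alphabets $\hat{\mathcal X}=A_0\supseteq\dots\supseteq A_J$ such that

$$L_{A_{i+1}}(\beta_i)=L_{A_i}(\beta_i)\qquad(0\le i<J).\tag{2.2}$$

Let $\tilde L$ equal $L$ on $[\beta_0,\infty)$ and $L_{A_i}$ on $[\beta_i,\beta_{i-1}]$. The *pruned curve* is

$$\tilde D(R):=\sup_{\beta>0}\frac{\tilde L(\beta)-R}{\beta},\qquad R\ge0.\tag{2.3}$$

Condition (2.2) says that a deletion costs nothing when it is made. Both methods satisfy it.

*Reverse annealing* runs Blahut-Arimoto to its limit at each point of a finite grid. It starts from full support at $\beta_0$, and from the previous limit afterwards. Take $A_{i+1}$ to be the support of the limit at $\beta_i$.

*Exact root tracking* follows a continuous path of roots which is optimal at $\beta_0$, and whose support never grows as $\beta$ decreases. This is the path that Agmon's algorithm approximates. Take the $A_i$ to be its successive supports. A root with support $A_i$ is $A_i$-optimal, and by continuity so is the root at $\beta_i$, which gives (2.2).

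The path exists and is unique as long as the columns $e^{-\beta d(\cdot,y)}$ of the letters in use remain linearly independent. Indeed, $\mathbb E\ln Z(X)$ is then strictly concave, so its maximizer is unique and continuous in $\beta$. One follows it until a coordinate vanishes, and then restricts the alphabet.

The function $\tilde D$ is finite, convex, non-increasing and at least $D$. The next proposition shows that it is the curve these methods produce.

**Proposition 1.** *For every pruning:*

*(a) $\tilde L$ is concave. Each supergradient $D'$ of $\tilde L$ at $\beta>0$ is the distortion of a Gibbs encoder of slope $\beta$ and rate $\tilde L(\beta)-\beta D'$.*

*(b) The rate and distortion of an $A_i$-optimal root at $\beta\in(\beta_i,\beta_{i-1}]$ lie on the graph of $\tilde D$.*

*(c) If $R>0$ and $\tilde D(R)>D(R)$, then some Gibbs encoder has rate $R$ and distortion $\tilde D(R)$, and its slope $\beta$ makes $-1/\beta$ a subgradient of $\tilde D$ at $R$. In particular, $R\le H$.*

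Some condition on $d$ is necessary for a guarantee, as a variant of Berger's example shows. Take a uniform bit and

$$d=\begin{pmatrix}0&1&\varepsilon\\1&0&\varepsilon\end{pmatrix},\qquad 0<\varepsilon<\tfrac12 .$$

The distribution $(\frac12,\frac12,0)$ is a root for every $\beta$. Its third letter has $c=2e^{-\beta\varepsilon}/(1+e^{-\beta})$, so it is the optimal root for large $\beta$. Tracking it yields the binary Hamming curve, whereas $D(R)\le\varepsilon$. At each $R<\ln2$, the ratio $\tilde D(R)/D(R)$ therefore diverges as $\varepsilon\to0$.

## 3 Guarantees for the pruned curve

The upper bounds below hold for every pruning. The lower bounds hold *for both methods*, in the following sense. For every sufficiently large $\beta_0$, exact root tracking is uniquely defined and satisfies the bound. So does reverse annealing on every sufficiently fine grid of $(0,\beta_0]$.

### 3.1 Metric distortions

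**Theorem 2** (Guarantees for metrics). *Let $\mathcal X$ and $\hat{\mathcal X}$ be finite subsets of a space with metric $d$. Every pruning satisfies the following, for all $R\ge0$.*

*(a) At equal rates,*
$$\tilde D(R)\le\Big[1+2\ln\Big(34+\ln\frac1{p_{\min}}\Big)\Big]D(R).$$

*(b) For $0<\delta\le H$,*
$$\tilde D(R+\delta)\le\Big[1+2\ln\frac H\delta\Big]D(R).$$

*(c) If $d$ is induced by a norm on $\mathbb R^n$, then for $0<\delta\le n$,*
$$\tilde D(R+\delta)\le\Big[4+2\ln\frac n\delta\Big]D(R).$$

Part (c) covers absolute error, and also Hamming distortion on blocks of $n$ bits with an arbitrary joint distribution.

**Theorem 3** (The constant 2 is exact). *For every sufficiently large integer $m$ and every $T\ge m^4$, there is a source on a finite metric space $\mathcal X=\hat{\mathcal X}$ with*
$$\ln N\le2Te^m,\qquad\ln(1/p_{\min})\le10\,mTe^m,$$
*such that $\tilde D(T)\ge(2m-8)\,D(0)>0$ for both methods.*

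Take $T=m^4$. Since both curves are non-increasing,
$$\tilde D(R)\ge(2-o(1))\ln\ln(1/p_{\min})\cdot D(R)\qquad\text{for all }0\le R\le m^4,$$
which matches Theorem 2(a). Also $2m-8\ge2\ln(H/T)-10$, so these examples attain Theorem 2(b) up to an additive constant in the factor. Finally, the two theorems show that the worst ratio $\tilde D(R+1)/D(R)$, over metric problems with at most $N$ source letters, is $(2+o(1))\ln\ln N$.

### 3.2 Squared error

**Theorem 4** (Guarantee for squared error). *Let $\mathcal X,\hat{\mathcal X}\subset\mathbb R^n$ be finite, $d(x,y)=|x-y|^2$, and $\nu:=\min\{n,H\}$. For every pruning, every $R\ge0$ and every $0<\delta\le\nu$,*
$$\tilde D(R+\delta)\le24\Big[1+\ln\frac\nu\delta\Big]D(R).$$

For $\delta>H$, Proposition 1(c) gives $\tilde D(R+\delta)\le D(R)$ outright.

**Theorem 5** (The logarithm is necessary). *For all integers $h\ge3$ and $T\ge10$, there is a source on a finite set $\mathcal X=\hat{\mathcal X}\subset\mathbb R^n$, with $\ln N\le n\le32^hT$, such that under squared error*
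$$\tilde D(T)\ge\frac h9\,D(0)\ge\frac1{32}\ln\frac nT\cdot D(0)>0$$
*for both methods.*

Thus the worst ratio $\tilde D(R+1)/D(R)$ under squared error is $\Theta(\log n)$ in terms of the dimension, and $\Theta(\log\log N)$ in terms of the source alphabet.

### 3.3 What the guarantees leave open

We do not know whether $1/p_{\min}$ can be replaced by $N$ in Theorem 2(a), or whether the slack in Theorem 4 can be removed. The constants in Theorems 4 and 5 do not match. Our results concern exact roots, so the errors caused by a Taylor step or by a positive cluster-mass threshold are a separate matter. For the former, see Agmon (2022, Section 7).

# Part II. The ideas underlying the bounds

Along a pruned curve, shedding a rate $dR$ costs a distortion $dR/\beta$. A root can therefore accumulate a large distortion only by retaining excess rate at small $\beta$. Section 4 limits how much it can retain. Section 5 gives a mechanism that makes it retain a great deal.

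## 4 How much information a Gibbs encoder carries

Let $Y$ be the output of any Gibbs encoder of slope $\beta$. We compare it with another description $U$ of the source, coupled so that $U-X-Y$ is a Markov chain.

**Lemma 6.** *Given $U$, draw $X'$ from the conditional law of $X$, independently of $(X,Y)$. Then*
$$I(X;Y)-I(X;U)\le I(X;Y|U)\le\beta\,\mathbb E\,[d(X',Y)-d(X,Y)].\tag{4.1}$$
*If $d$ is a metric and $U$ takes values in the metric space, the right-hand side is at most $2\beta\,\mathbb E\,d(X,U)$.*

*Proof.* The first inequality follows from the chain rule. Given $U$, the law of $Y$ is the average of $q_{X'}$. Convexity of relative entropy gives
$$I(X;Y|U)\le\mathbb E\,KL(q_X\|q_{X'})=\mathbb E\ln\frac{q(Y|X)}{q(Y|X')}.$$
Substitute (1.2). The factors $r(Y)$ cancel, and $\mathbb E\ln Z(X)=\mathbb E\ln Z(X')$. For a metric, $d(X',Y)-d(X,Y)\le d(X',U)+d(X,U)$. ∎

The same cancellation underlies the formula of Aminian et al. (2021) for the generalization error of Gibbs learning.

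By Lemma 6, a rate exceeding $R$ by $\eta$ can be retained only while $1/\beta\le2D(R)/\eta$. Integrating over $\eta$ gives a logarithm, which diverges at $\eta=0$. The next lemma removes the divergence, because its bound is quadratic at small slopes and capped at large ones.

**Lemma 7.** *Let $d$ be a metric, let $U$ take finitely many values in the metric space, and put $\psi(t):=\min\{2t,t^2/2\}$. Then*
$$I(X;Y)\le I(X;U)+\mathbb E\min\Big\{\psi\big(\beta d(X,U)\big),\ 1+\ln\frac1{P(X|U)}\Big\}.$$

For squared error, the triangle inequality would let $\sqrt{\tilde D}$ grow by a multiple of $\sqrt{D(R)}$ each time the excess rate is halved. This would give a squared logarithm. We do better by showing that a root can resist losing information only if that information helps to estimate the source. Define
$$D_*(t):=\min\{\mathbb E|X-\mathbb E[X|U]|^2:\ I(X;U)\le t\}.$$
This is the distortion-rate function for the compact reproduction alphabet $\operatorname{conv}\mathcal X$. It is convex, non-increasing and at most $D$.

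**Lemma 8.** *Under squared error, let $Y$ have rate $R_Y$ and distortion $D_Y$. For $0\le t<R_Y$,*
$$R_Y-t\le2\beta\Big(\sqrt{D_Y}+\sqrt{D_*(t)}\Big)\sqrt{D_*(t)-D_*(R_Y)}.$$

The differences of $D_*$ telescope over successive halvings. After $k$ halvings, $\sqrt{\tilde D}$ can therefore have grown only in proportion to $\sqrt k$.

## 5 Leading a root astray

In our examples, almost all of the source lies on one set of letters. Its reproduction is handed along a sequence of ever smaller and more distant sets. A little source mass on each set keeps it in use until its turn. Each set is then deleted before it becomes useful again.

Suppose that $\mathcal X=\hat{\mathcal X}$ is the union of the orbits $V_f,V_{f+1},\dots,V_h$ of a group preserving $d$ and $p$. Call these *levels*, and write $V_{\ge k}:=V_k\cup\dots\cup V_h$. Put
$$p_i:=p(V_i),\qquad\kappa_{ij}:=\frac1{|V_j|}\sum_{y\in V_j}e^{-\beta d(x,y)}\quad(x\in V_i).$$
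If $\boldsymbol r$ spreads a mass $w_j$ uniformly on each $V_j$, then $Z$ and $c$ are constant on levels, with values
$$Z_i=\sum_jw_j\kappa_{ij},\qquad c_j=\sum_i\frac{p_i\kappa_{ij}}{Z_i}.\tag{5.1}$$

**Lemma 9** (Relay). *Let $b_f>\dots>b_{h-1}>b_h:=0$. Suppose that for each $f\le k\le h$:*

*(i) The matrix $(e^{-\beta d(x,y)})_{x,y\in V_{\ge k}}$ is invertible for all positive $\beta\ge b_k$.*

*(ii) $\kappa_{ij}<p_i\kappa_{ii}$ whenever $\beta\ge b_k$, $i>k$, $j\ge k$ and $j\ne i$.*

*(iii) If $k<h$, the $V_{\ge k}$-optimal root at $b_k$ has $c_k<1$.*

*Then, for both methods and all $R\ge0$,*
$$\tilde D(R)\ge\mathbb E\min_{y\in V_h}d(X,y)-\frac R{b_{h-1}}.\tag{5.2}$$

# Part III. Proofs and technical details

## A Proof of Proposition 1, on the pruned curve

The function $L_A$ is a minimum of affine functions of $\beta$ over a compact set of encoders. Its supergradients at $\beta$ therefore form the convex hull of the minimizers' distortions. The set of minimizers is convex, so $\partial L_A(\beta)$ is exactly the set of these distortions.

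By (2.2), $\tilde L$ is continuous, and a minimizer for $A_{i+1}$ at $\beta_i$ is also one for $A_i$. Hence $\partial L_{A_{i+1}}(\beta_i)\subseteq\partial L_{A_i}(\beta_i)$. The left derivative of $\tilde L$ at $\beta_i$ is $\max\partial L_{A_{i+1}}(\beta_i)$, and its right derivative is $\min\partial L_{A_i}(\beta_i)$. So $\tilde L$ is concave, and
$$\partial L_{A_{i+1}}(\beta_i)\subseteq\partial\tilde L(\beta_i)\subseteq\partial L_{A_i}(\beta_i).$$
The second inclusion gives (a) at the points $\beta_i$. Elsewhere (a) is immediate.

For (b), let the root have rate $R'$ and distortion $D'$. Then $D'\in\partial\tilde L(\beta)$, by the first inclusion if $\beta$ is an endpoint. Thus $\tilde L(b)\le R'+bD'$ for all $b$, with equality at $\beta$. This means that $\tilde D(R')=D'$.

For (c), the quotient in (2.3) tends to $-\infty$ as $\beta\to0$, and is at most $D(R)$ for $\beta\ge\beta_0$. Its supremum is therefore attained at some $\beta$, and $-1/\beta$ is a subgradient of $\tilde D$ at $R$. We have $\tilde L(b)\le R+b\tilde D(R)$ for all $b$, with equality at $\beta$. So $\tilde D(R)\in\partial\tilde L(\beta)$, and (a) applies. ∎

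## B Proofs of the guarantees for metrics

### B.1 Proof of Lemma 7

Formula (1.2) defines a distribution $q_u$ at every point $u$ of the metric space. Fix $x,u$ and put $t:=\beta d(x,u)$. Then $q_x\propto q_ue^{\phi}$, where $\phi(y):=\beta(d(u,y)-d(x,y))\in[-t,t]$. Hence
$$KL(q_x\|q_u)=\mathbb E_{q_x}\phi+\ln\mathbb E_{q_x}e^{-\phi}\le\psi(t).\tag{B.1}$$
The bound $2t$ is immediate, and $t^2/2$ is Hoeffding's lemma. These estimates are familiar for the exponential mechanism in differential privacy (McSherry and Talwar, 2007; Cesar and Rogers, 2021).

Let $\mathcal E$ be the set of pairs $(x,u)$ at which the second term of the minimum in the lemma is the smaller. Let $S:=X$ if $(X,U)\in\mathcal E$, and $S:=*$ otherwise. Since $S$ is a function of $(X,U)$,
$$I(X;Y|U)\le H(S|U)+I(X;Y|U,S).$$

Put $\theta_u:=P(S\ne*\,|\,U=u)$. The symbol $*$ contributes $-(1-\theta_u)\ln(1-\theta_u)\le\theta_u$ to $H(S|U=u)$. Therefore
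$$H(S|U)\le\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(1+\ln\frac1{P(X|U)}\Big)\Big].$$

When $S\ne*$, it determines $X$. When $S=*$, use the fact that mutual information is at most the mean divergence from any fixed output law, here $q_U$. By (B.1),
$$I(X;Y|U,S)\le\mathbb E\big[\mathbf 1_{\mathcal E^c}\,\psi(\beta d(X,U))\big].$$
Add these bounds and apply the first inequality of (4.1). ∎

### B.2 Proof of Theorem 2(a), the comparison at equal rates

Put $\Lambda:=\ln(1/p_{\min})$, $z:=34+\Lambda$ and $C:=1+2\ln z$. By (2.3), it suffices to prove
$$\tilde L(\beta)\le L(C\beta)\qquad\text{for all }\beta>0.\tag{B.2}$$

Fix $\beta$. Let $U$ be an optimal reproduction at slope $C\beta$, with rate $R_U$ and distortion $D_U$. Its encoder has the form (1.2), with $\boldsymbol r$ its output distribution and $Z\le1$. Hence
$$P(x|u)\ge p(x)e^{-C\beta d(x,u)}.\tag{B.3}$$

By Proposition 1(a), for almost every $b$ the quantity $\tilde R(b):=\tilde L(b)-b\tilde L'(b)$ is the rate of a Gibbs encoder of slope $b$. Also $(\tilde L(b)/b)'=-\tilde R(b)/b^2$, and $\tilde L(b)\le R_U+bD_U$ for $b\ge\beta_0$. Integrating, and then applying Lemma 7 with (B.3), we obtain
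$$\frac{\tilde L(\beta)}\beta\le D_U+\int_\beta^\infty\frac{\tilde R(b)}{b^2}\,db\le D_U+\frac{R_U}\beta+\mathbb E\big[d(X,U)\,G(\beta d(X,U))\big],\tag{B.4}$$
where
$$G(t_0):=\int_{t_0}^\infty\frac{\min\{\psi(t),\,1+\Lambda+Ct_0\}}{t^2}\,dt.$$

We bound $G$ uniformly. Put $t_1:=\max\{t_0,4\}$ and $B:=(1+\Lambda+4C)/8\ge1$. Then $1+\Lambda+Ct_0\le2Bt_1$. Bound the numerator by $t^2/2$ on $[t_0,t_1]$, by $2t$ on $[t_1,Bt_1]$, and by $2Bt_1$ beyond. This gives
$$G(t_0)\le2+2\ln B+2.$$

The tangent to $8\ln z$ at $z=100$ shows that $8\ln z\le0.08z+29$. Hence
$$8B=z-29+8\ln z\le1.08z\le8e^{-2}z,$$
and so $5+2\ln B\le C$. Now (B.4) gives $\tilde L(\beta)\le R_U+C\beta D_U=L(C\beta)$. ∎

### B.3 Proof of Theorem 2(b) and (c)

Let $U$ attain $D_0:=D(R)$. By Proposition 1(c), the set of $\eta>0$ with $\tilde D(R+\eta)>D_0$ is a possibly empty interval $(0,\eta_1)$, where $\eta_1\le H$. For $\eta$ in it there is a Gibbs encoder of rate $R+\eta$. Its slope satisfies $1/\beta=-\tilde D'(R+\eta)$ for almost every $\eta$.

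Lemma 6 gives $\eta\le2\beta D_0$. So the interval is empty if $D_0=0$, and otherwise
$$-\tilde D'(R+\eta)\le\frac{2D_0}\eta.\tag{B.5}$$
There is nothing to prove if $\delta\ge\eta_1$. If $\delta<\eta_1$, integrating from $\delta$ to $\eta_1$ proves (b).

For (c), let $\xi$ be independent noise with density proportional to $\exp(-n\|\xi\|/a)$. It has $\mathbb E\|\xi\|=a$ and maximizes differential entropy under this constraint. Its entropy is $n\ln a$ plus a constant. Since $\mathbb E\|X-U+\xi\|\le D_0+a$,
$$I(X;X+\xi)\le I(X;U)+I(X;X-U+\xi\,|\,U)\le R+n\ln(1+D_0/a).$$
Choose $a=D_0/(e^{\eta/(2n)}-1)$, which makes the right-hand side $R+\eta/2$. Lemma 6, applied to the description $X+\xi$, gives $-\tilde D'(R+\eta)\le4a/\eta$.

Use this bound for $\eta\ge2n$, and (B.5) below $2n$. Since $\int_1^\infty e^{-v}\,dv/v<1/4$,
$$\frac{\tilde D(R+\delta)}{D_0}\le1+2\ln\frac{2n}\delta+4\int_1^\infty\frac{dv}{v(e^v-1)}\le1+2\ln\frac{2n}\delta+\frac1{1-e^{-1}}\le4+2\ln\frac n\delta.\qquad∎$$

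## C Proofs of the guarantee for squared error

### C.1 Proof of Lemma 8

Let $U$ attain $D_*(t)$. Replacing it by $\mathbb E[X|U]$, we may assume that $\mathbb E[X|U]=U$. Put
$$j:=I(X;Y|U),\qquad j_0:=R_Y-t,\qquad W:=\mathbb E[X|U,Y].$$
Lemma 6 gives $0<j_0\le j$ and
$$j\le2\beta\,\mathbb E\langle X-X',Y\rangle=2\beta\,\mathbb E\langle X-U,Y-U\rangle=2\beta\,\mathbb E\langle W-U,Y-U\rangle.\tag{C.1}$$
The first equality uses $\mathbb E[X'|U,Y]=U$ and $\mathbb E\langle X-U,U\rangle=0$.

The pair $(U,Y)$ is a description of rate at most $t+j$. By orthogonality, and then by convexity of $D_*$,
$$\mathbb E|W-U|^2=D_*(t)-\mathbb E|X-W|^2\le D_*(t)-D_*(t+j)\le\frac j{j_0}\big[D_*(t)-D_*(R_Y)\big].$$
Also $(\mathbb E|Y-U|^2)^{1/2}\le\sqrt{D_Y}+\sqrt{D_*(t)}$. Applying Cauchy-Schwarz to (C.1) gives
$$\sqrt{j\,j_0}\le2\beta\Big(\sqrt{D_Y}+\sqrt{D_*(t)}\Big)\sqrt{D_*(t)-D_*(R_Y)}.$$
The left-hand side is at least $j_0$. ∎

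### C.2 Proof of Theorem 4

Put
$$s_0:=\sqrt{D(R)},\qquad s(\eta):=\sqrt{\tilde D(R+\eta)},\qquad\sigma(\eta):=\sqrt{D_*(R+\eta/2)-D_*(R+\eta)}.$$
As in Section B.3, $s>s_0$ holds precisely on an interval $(0,\eta_1)$ with $\eta_1\le H$. There, Lemma 8 with $t=R+\eta/2$ gives $\eta/2\le4\beta s\sigma$. So $-s'=1/(2\beta s)\le4\sigma/\eta$ almost everywhere on this interval, and
$$s(\delta)\le s_0+4\int_\delta^H\sigma(\eta)\frac{d\eta}\eta.\tag{C.2}$$

We split the integral at $2\nu$. A change of variables gives
$$\int_\delta^{2\nu}\sigma^2\,\frac{d\eta}\eta=\int_{\delta/2}^\delta D_*(R+v)\frac{dv}v-\int_\nu^{2\nu}D_*(R+v)\frac{dv}v\le s_0^2\ln2.$$
By Cauchy-Schwarz, the part of the integral in (C.2) below $2\nu$ is at most $s_0\sqrt{\ln2\cdot\ln(2\nu/\delta)}$.

A part above $2\nu$ exists only if $\nu=n$. To bound it, we apply the usual Gaussian test channel to the residual. Let $U=\mathbb E[X|U]$ attain $v:=D_*(R)$, and let $\xi\sim\mathcal N(0,\frac\lambda nI_n)$ be independent. Revealing $X-U+\xi$ adds at most $\frac n2\ln(1+v/\lambda)$ to the rate. The estimate $U+\frac v{v+\lambda}(X-U+\xi)$ has mean squared error $v/(1+v/\lambda)$. Hence
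$$D_*(R+t)\le e^{-2t/n}D_*(R).$$
It follows that $\sigma(\eta)\le s_0e^{-\eta/(2n)}$. The part above $2n$ is thus at most $s_0\int_1^\infty e^{-v}\,dv/v\le s_0/4$.

Altogether, $s(\delta)\le s_0\big(2+4\sqrt{\ln2\cdot\ln(2\nu/\delta)}\big)$. Squaring,
$$s(\delta)^2\le s_0^2\Big[8+32\ln2\cdot\ln\frac{2\nu}\delta\Big]\le24\,s_0^2\Big[1+\ln\frac\nu\delta\Big].\qquad∎$$

## D Proofs of the lower bounds

### D.1 Proof of Lemma 9

Take $\beta_0>b_f$ and put $b_{f-1}:=\beta_0$. We show by induction that the alphabet retained at $b_k$ is $V_{\ge k+1}$, for $f\le k<h$.

Root tracking enters the interval $[b_k,b_{k-1}]$ with the alphabet $V_{\ge k}$. On this interval, (i) makes the optimal root on any union of these levels unique. It is therefore continuous in $\beta$ and invariant under the group. So tracking is uniquely defined, levels vanish as a whole, and (5.1) applies.

Suppose that a level $i>k$ of the current alphabet had $w_i=0$. Then (ii) would give $Z_i<p_i\kappa_{ii}$, and so $c_i>1$, contrary to (2.1). Thus only $V_k$ can be deleted on this interval. By (iii), it is deleted at $b_k$ at the latest. This completes the induction. Below $b_{h-1}$, the root is uniform on $V_h$.

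By continuity, (iii) also holds on a right neighborhood of each $b_k$. A sufficiently fine grid meets all these neighborhoods, so the same induction applies to reverse annealing.

In both cases,
$$\tilde L(b_{h-1})=L_{V_h}(b_{h-1})\ge b_{h-1}\,\mathbb E\min_{y\in V_h}d(X,y).$$
Now (5.2) follows from (2.3). ∎

### D.2 Proof of Theorem 3: a forest with a hub

**The construction.** Throughout, $m$ is sufficiently large. Put
$$\varepsilon:=1/m,\qquad h:=m^2,\qquad\tau:=2\varepsilon-\varepsilon^2,\qquad a_k:=T(1-\varepsilon)^{k-h}\quad(0\le k\le h).$$
Then $h\tau=2m-1$, $a_k-a_{k+1}=\varepsilon a_k$, and $m^4\le a_k\le a_0\le2Te^m$.

Let $V_k$ have size $e^{H_k}$, a power of two with $a_k-2<H_k\le a_k-1$. Form a forest by giving every vertex of $V_{k+1}$ the same number of children in $V_k$, joined to it by edges of length $\tau$. Add a hub $V_{-1}=\{o\}$, joined to every leaf in $V_0$ by an edge of length 1. Let $d$ be the shortest-path metric. The automorphisms of the forest, extended to fix $o$, have the orbits $V_{-1},\dots,V_h$.

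The source is uniform on each level, with
$$p_{-1}:=e^{-5ma_0},\qquad p_1=\dots=p_h:=m^{-4}.$$
The leaves get the remaining mass $p_0\ge1-2/m^2$. We have $N\le2|V_0|\le e^{a_0}$ and $p_{\min}=p_{-1}$, which gives the stated size bounds.

We apply Lemma 9 with $f=-1$, $b_{-1}:=2a_0$, and $b_k:=a_k/2$ for $0\le k<h$. The edge length was chosen so that
$$\varepsilon a_k-b_k\tau=b_k\tau-\varepsilon a_{k+1}=\varepsilon^2a_k/2\ge m^2/2\qquad(0\le k<h).\tag{D.1}$$
The inequality $b_k\tau-\varepsilon a_{k+1}\ge m^2/2$ also holds for $k=-1$.

**The averaged kernel.** Let $0\le k<h$ and $\beta\ge b_k$. Let $i,j\ge0$ satisfy $\ell:=\max\{i,j\}\ge k$. We claim that
$$e^{-H_\ell-\beta\tau|i-j|}\le\kappa_{ij}\le\tfrac32\,e^{-H_\ell-\beta\tau|i-j|}.\tag{D.2}$$

Fix $x\in V_i$. For $l\ge\ell$, a fraction $e^{-H_l}$ of $V_j$ shares with $x$ an ancestor at level $l$, counting each vertex as its own ancestor. If the lowest common ancestor is at level $l$, the path in the forest has length $\tau|i-j|+2\tau(l-\ell)$. A path through the hub has length at least $2+\tau|i-j|$.

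The vertices with $l=\ell$ contribute exactly the left-hand side of (D.2). Relative to this, the others contribute at most
$$\sum_{l>\ell}e^{H_\ell-H_l-2\beta\tau(l-\ell)}+e^{H_\ell-2\beta}\le\sum_{v\ge1}e^{1-v\varepsilon a_k/2}+e^{-1}\le\frac12.$$
Here we used
$$H_\ell-H_l\le1+\varepsilon a_k(l-\ell),\qquad\beta\tau\ge\tfrac34\varepsilon a_k,\qquad\varepsilon a_k\ge m^3.\tag{D.3}$$
This proves (D.2). When $\beta\ge b_{-1}$, we use it with $k=0$.

**Condition (i).** Distinct points of $V_h$ are equidistant, which settles $k=h$. For $k<h$, conjugate the matrix by the diagonal matrix with entries $\sqrt{|V_i|}$ on $V_i$. The diagonal entries remain 1, and a row in level $i$ has sum
$$\sum_{j\ge k}\sqrt{|V_i||V_j|}\,\kappa_{ij}.$$
The term $j=i$ is at most $3/2$. By (D.2) and (D.3), a term with distinct $i,j\ge0$ is at most $\frac32e^{1/2-|i-j|m^3/4}$. A term joining the hub to another level occurs only when $\beta\ge2a_0$, and is at most $e^{-a_0}$. Every row sum is thus below 2. The conjugated matrix is strictly diagonally dominant, hence invertible.

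**Condition (ii).** Let $\beta\ge b_k$, $i>k$ and $j\ge k$.

- If $j=-1$, then $k=-1$ and $\kappa_{ij}/\kappa_{ii}\le e^{H_i-\beta}\le e^{-a_0}$.
- If $0\le j<i$, the ratio is at most $\frac32e^{-\beta\tau}$.
- If $j>i$, it is at most $\frac32\exp\big(1+(j-i)(\varepsilon a_{k+1}-\beta\tau)\big)$.

By (D.1), each of these is at most $\frac32e^{1-m^2/2}<m^{-4}\le p_i$.

**Condition (iii).** At $\beta=b_k$, we have $\kappa_{ik}\le\frac12\kappa_{i,k+1}$ for all $i\ge0$. Indeed:

- If $k=-1$, the ratio $\kappa_{ik}/\kappa_{i,k+1}$ is at most $e^{H_i-\beta}\le e^{-a_0}$.
- If $0\le k<i$, it is at most $\frac32e^{-\beta\tau}$.
- If $i\le k$, it is at most $\frac32e^{H_{k+1}-H_k+\beta\tau}\le\frac32e^{1-m^2/2}$, by (D.1).

Every point is within distance $2m$ of the hub, so $Z_{-1}\ge e^{-4ma_0}$. Therefore
$$c_k\le\tfrac12c_{k+1}+\frac{p_{-1}}{Z_{-1}}\le\tfrac12+e^{-ma_0}<1.$$

**The distortions.** Each leaf is at distance $h\tau$ from $V_h$, and $b_{h-1}\ge T/2$. By (5.2),
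$$\tilde D(T)\ge p_0(2m-1)-2\ge2m-4.$$
Reproducing everything by the hub gives $D(0)\le1+m^{-2}h\tau\le1+2/m$. The ratio is at least $2m-8$. ∎

### D.3 Proof of Theorem 5: a product of cubes

**The construction.** For $1\le k\le h$, put $n_k:=32^{h-k}T$ and $s_k:=(k+1)/2$. Divide $\mathbb R^n$ into blocks of dimensions $n_1,\dots,n_h$, so that $n\le32^hT$. Define
$$\boldsymbol\alpha^k:=(0,\dots,0,s_k,1,\dots,1)\in\mathbb R^h,$$
with $s_k$ in position $k$. Let $V_k$ consist of all points whose coordinates in block $l$ are $\pm\alpha^k_l/\sqrt{n_l}$, for each $l$. These sets are orbits of the group of coordinate sign changes. Their union has $N\le2^{n+1}\le e^n$ points.

The source is uniform on each level, with $p_k:=e^{-n_ks_k}$ for $k\ge2$. The remaining mass is $p_1\ge1-10^{-4}$. We apply Lemma 9 with $f=1$ and $b_k:=n_k/(8s_k)$ for $k<h$.

**The averaged kernel.** Put $\rho_{ij}:=|\boldsymbol\alpha^i-\boldsymbol\alpha^j|^2$. For $i<j$,
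$$\rho_{ij}=s_i^2+(j-i-1)+(s_j-1)^2.$$
In particular, $\rho_{1j}=j-1+(s_j-1)^2$, which also holds for $j=1$. Averaging over each sign separately gives
$$-\ln\kappa_{ij}=\beta\rho_{ij}+\sum_ln_l\,g\big(2\beta\alpha^i_l\alpha^j_l/n_l\big),\qquad g(t):=t-\ln\cosh t.\tag{D.4}$$
For $t\ge0$ we have $\max\{0,t-t^2/2\}\le g(t)\le\ln2$. Only the blocks $l\ge\max\{i,j\}$ contribute to the sum, so
$$\beta\rho_{ij}\le-\ln\kappa_{ij}\le\beta\rho_{ij}+n_{\max\{i,j\}}.\tag{D.5}$$

**Condition (i).** The Gaussian kernel matrix of distinct points is positive definite.

**Condition (ii).** For $j\ne i$ we have $\rho_{ij}\ge\min\{s_i^2,\,1+(s_i-1)^2\}\ge s_i^2/2$. If $i>k$ and $\beta\ge b_k$, then $\beta\ge b_{i-1}\ge4n_i/s_i$ and $s_i>1$. By (D.5),
$$\ln(\kappa_{ii}/\kappa_{ij})\ge2n_is_i-n_i>n_is_i=\ln(1/p_i).$$

**Condition (iii).** Let $\beta=b_k$, so that $\beta s_k=4n_{k+1}$. We first show that
$$\kappa_{1j}\le e^{-T}\kappa_{1,k+1}\qquad\text{for }j\ge k,\ j\ne k+1.\tag{D.6}$$
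For these $j$,
$$-\ln\kappa_{1j}\ge\beta(k+s_k^2)-n_{k+1}.$$
When $j\ge k+2$, this follows from (D.5). When $j=k$, keep block $k$ in (D.4). It contributes $n_kg(1/4)\ge2\beta s_k-n_{k+1}$, and $\rho_{1k}+2s_k=k+s_k^2$.

On the other hand, (D.5) gives
$$-\ln\kappa_{1,k+1}\le\beta\big(k+(s_k-\tfrac12)^2\big)+n_{k+1}.$$
The two bounds differ by $\beta(s_k-\frac14)-2n_{k+1}\ge n_{k+1}\ge T$, which proves (D.6).

Now consider the $V_{\ge k}$-optimal root. From $c_{k+1}\le1$ and (D.6),
$$p_1\kappa_{1,k+1}\le Z_1\le(w_{k+1}+e^{-T})\kappa_{1,k+1}.$$
Hence $w_{k+1}\ge\frac12$. We bound the terms $p_i\kappa_{ik}/Z_i$ of $c_k$ in three groups.

- For $i=1$, the term is at most $e^{-T}$, by (D.6) and $c_{k+1}\le1$.
- For $2\le i\le k$, we have $s_k^2-s_i^2\ge k-i$, so $\rho_{i,k+1}\le2s_k^2$. Thus $-\ln\kappa_{i,k+1}\le n_ks_k/4+n_{k+1}\le n_is_i/2$. This gives $Z_i\ge\frac12\sqrt{p_i}$, and the term is at most $2\sqrt{p_i}$.
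- For $i>k$, the inequality $c_i\le1$ gives $Z_i\ge p_i\kappa_{ii}$. By (ii), the term is below $p_i$.

Therefore
$$c_k\le e^{-T}+2\sum_{i\ge2}e^{-n_i/2}\le e^{-10}+4e^{-5}<1.$$

**The distortions.** Each point of $V_1$ has squared distance $\rho_{1h}=(h^2+2h-3)/4$ from $V_h$, and $b_{h-1}=8T/h$. Since $h\ge3$, (5.2) gives
$$\tilde D(T)\ge p_1\frac{h^2+2h-3}4-\frac h8\ge p_1\frac{h^2}4.$$
The source has mean zero, and
$$\mathbb E|X|^2\le h+\sum_{i\ge2}p_is_i^2\le h+\sum_{i\ge2}e^{-n_i}\le h+10^{-4}.$$
A point of $V_1$ has squared norm $h$. Using it as a constant reproduction gives $D(0)\le2h+10^{-4}$. The ratio is therefore at least $h/9$. Finally, $\ln(n/T)\le h\ln32$ and $9\ln32<32$. ∎
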